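\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fn}{f_{\mathrm{nyq}}}
\newcommand{\Ns}{N_{\mathrm{sig}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Blind Sub-Nyquist Sampling Below Twice the Occupied Bandwidth: The Minimal Rate With Finite Feedback}
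\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Twice the occupied bandwidth $\B$ is the accepted minimum rate for sampling all multiband signals with unknown subband locations. Xiao and Wang recently reached this rate with a two-round converter whose first round configures the second. We show that $2\B$ is not the limit for such samplers, and we determine the limit. If the Nyquist rate is at least $2\B$ and the sampler can choose among $J$ configurations, the infimum of the worst-case rate is exactly $(1+1/J)\B$. One feedback bit thus lowers the boundary to $1.5\B$, and each further bit halves the gap to the Landau rate. The bound is approached by a deterministic multi-coset sampler that stably recovers every signal, with no condition on the individual subband widths or on the spectrum inside them. The converse holds for any number of rounds. For a design based on multitone modulation at $1+\varepsilon$ times the boundary, we also prove that the error under arbitrary noise is at most $408\sqrt{J}\varepsilon^{-2}$ times the noise norm.
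\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{wideband} receiver often has to monitor several gigahertz in which only a few subbands are active. The cost of conversion then makes it desirable to sample at a rate governed by the total occupied bandwidth $\B$ instead of the Nyquist rate. When the subbands are known, stable reconstruction requires the Landau rate $\B$~\cite{landau}, and multi-coset samplers approach it~\cite{vb}.

When the subbands are unknown, the rate doubles. Mishali and Eldar~\cite{me09} proved that a stable blind sampling set has density at least $2\B$, because it must preserve the difference of any two admissible signals; see also~\cite{ludo}. Lim and Franceschetti~\cite{lf} obtained the same threshold for general linear measurements. It has been the design target for multi-coset sampling and for the modulated wideband converter (MWC)~\cite{me10}. Most recently, Xiao and Wang~\cite{xw} proposed the dual-frequency aliasing wideband converter (DAWC), which locates the subbands with narrow spectral probes and then samples them again. Their Theorem~1 gives conditions on the subband widths and system parameters under which the two rounds together use a rate of at most $2\B$.

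Rates below $2\B$ are known under weaker guarantees. Feng and Bresler~\cite{fb,bresler} approach $\B$ for almost all signals. Analogous savings hold for random sources~\cite{wv}, and for a fixed signal under generic measurements~\cite{ggu}. In each case a given sampler still confuses some admissible signals. Universal uniqueness sets~\cite{ou,bflt} work for all spectra of measure below their density, but the decoder must know the spectral support; otherwise the factor of two returns. Randomized algorithms for adaptive sparse recovery~\cite{ipw} and for learning multiband signals~\cite{ccsw} tolerate noise, but their sample counts are given only up to constant or logarithmic factors.

The lower bound $2\B$, however, assumes that the sampler is fixed in advance. It does not apply when early samples influence the choice of later ones, as they do in the DAWC. This leaves open the minimal rate of such a sampler when every signal must be recovered, and how that rate depends on the amount of feedback.

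In this paper, we answer both questions. With $b$ bits of feedback, the minimal rate, understood as an infimum, is
\begin{equation}\label{eq:law}
(1+2^{-b})\,\B .
\end{equation}
The case $b=0$ is the classical boundary, and every $b\ge1$ improves on it and on~\cite[Theorem~1]{xw}. More generally, rates $R_1,\dots,R_J$ for the $J$ configurations are feasible if their excesses over $\B$ sum to more than $\B$, and infeasible if they sum to less. The rates are achieved by a feedback-selected converter (FSC). Its first round, at a rate just above $\B$, leaves a finite list of candidates. The feedback then selects one of $J$ fixed banks, each of rate about $\B/J$, that separates the list.

Separating a list by a hash function chosen for that list is an established idea in interactive communication~\cite{orlitsky} and in coding with side information or feedback~\cite{guruswami,ggz}. The factor $1+1/J$ also resembles the generalized Singleton bound~\cite{st}, although there the parameter is a list size. The point here is that $J$ banks suffice, however long the list, as soon as their \emph{combined} rate exceeds $\B$, and that no smaller combined rate works. To our knowledge, \eqref{eq:law} and its finite-dimensional form (Remark~\ref{rem:finite}) are new.

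Section~II sets up the model and gives the lower bound. Section~III constructs the FSC and determines the minimal rate. Section~IV gives an explicit noise bound. Section~V evaluates the rates in an example, and Section~VI concludes.

\section{BACKGROUND AND PROBLEM FORMULATION}

\subsection{Notations}
We write $\mathrm{j}$ for the imaginary unit, $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. Cardinality is $|\cdot|$ and Lebesgue measure is $\mu(\cdot)$. For a matrix $\bA$, the columns indexed by $S$ form $\bA_S$, and $\bA^\dagger$, $\bA^H$, $\bA^\top$ are the pseudo-inverse, conjugate transpose and transpose. We use $\sigma_{\min}$, $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$ for the least singular value, the spectral norm and the Frobenius norm. An unmarked norm is the natural Hilbert space norm.

\subsection{Sampling Schemes With Finite Feedback}
Let $X(f)$ be the Fourier transform of $x\in L^2(\mathbb{R})$. After a fixed frequency shift, the monitored range is $[0,\fn)$. The class $\mathcal{X}$ consists of all $x$ such that $X$ vanishes outside a union of at most $\Ns$ intervals in $[0,\fn)$ of total length at most $\B$. Only $\fn$, $\Ns\ge1$ and $\B>0$ are known. Throughout, we assume the sparse regime $2\B\le\fn$.

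We consider two kinds of channels.
\begin{itemize}
\item A \emph{modulation channel} of rate $w$ returns
\begin{equation}\label{eq:channel}
Y(f)=\sum_{\nu}a_\nu(f)X(f+\tau_\nu),\quad f\in[0,w),
\end{equation}
as an element of $L^2[0,w)$. The sum is finite, the $\tau_\nu$ are real, and the $a_\nu$ are bounded and measurable. This describes any chain of multitone mixers and time-invariant filters followed by uniform sampling at rate $w$. It includes multi-coset, multirate, MWC and DAWC channels.
\item A \emph{point-sampling channel} returns $(x(\lambda))_{\lambda\in\Lambda}\in\ell^2(\Lambda)$. Its rate is the upper density $\lim_{T\to\infty}\sup_t|\Lambda\cap[t,t+T]|/T$, assumed finite.
\end{itemize}

A \emph{scheme} works in finitely many rounds, each with finitely many channels. The channels of the next round, the decision to stop, and the final estimate $\hat x$ are arbitrary deterministic functions of the data obtained so far. As in the DAWC, all rounds observe the same waveform. A \emph{configuration} is a complete sequence of choices that occurs for some data. Configuration $j$ has a bounded linear measurement operator $\Phi_j$ and a rate $R_j$, the sum of its channel rates. We put $f_{\mathrm{overall}}=\max_jR_j$. A sampler that receives $b$ feedback bits in total has at most $2^b$ configurations.

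\begin{definition}
A scheme is \emph{perfect} if exact data give $\hat x=x$ for every $x\in\mathcal{X}$. It is \emph{stable} with constant $C$ if, whenever arbitrary data $y$ lead to configuration $j$ and output $\hat x$,
\begin{equation}\label{eq:stable}
\|\hat x-x\|\le C\|y-\Phi_jx\|\quad\text{for all }x\in\mathcal{X}.
\end{equation}
\end{definition}
Stable schemes are perfect. The noise $y-\Phi_jx$ in~\eqref{eq:stable} may be adversarial and may change the feedback.

\subsection{The Lower Bound of Sampling Rate}
We first record that modulation channels obey a dimension count, even if their rates and shifts are incommensurate.

\begin{lemma}\label{lem:dim}
Let $E_i$ and $F_c$ be finitely many bounded intervals and let $\Theta\subset\mathbb{R}$ be finite. Define $\Psi:\bigoplus_iL^2(E_i)\to\bigoplus_cL^2(F_c)$ by
\[
(\Psi U)_c(f)=\sum_i\sum_{\tau\in\Theta}a_{c,i,\tau}(f)U_i(f+\tau),
\]
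with bounded measurable coefficients and $U_i=0$ outside $E_i$. If $\Psi$ is injective, then $\sum_c\mu(F_c)\ge\sum_i\mu(E_i)$.
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:dim}.

\begin{theorem}\label{thm:lower}
Consider a perfect scheme with modulation channels, or a stable scheme with point-sampling channels. If it has $J$ configurations, then, whatever the number of rounds,
\begin{equation}\label{eq:kraft}
\sum_{j=1}^J(R_j-\B)^+\ge\B,
\end{equation}
and hence $f_{\mathrm{overall}}\ge(1+1/J)\B$.

Moreover, a perfect two-round scheme with modulation channels and first-round rate $R_0$ has a configuration of rate at least $2\B-R_0$, even with unlimited feedback.
\end{theorem}
\emph{Proof}: See Appendix~\ref{app:lower}.

\begin{remark}[Relation to the DAWC]\label{rem:dawc}
The DAWC uses probes of width $f_s$ and spacing $f_c$. Its localization requires every subband to be wider than $f_c-f_s$, and the spectrum to be nonzero on each probe that meets a subband. For such signals and exact data, refining the probes brings the rate estimate of~\cite{xw} close to $\B$, with ever more configurations. This does not extend to $\mathcal{X}$, since a signal supported between the probes is not detected.

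Nor does restricting the class help once stability is required. By continuity, \eqref{eq:stable} passes from any class to its closure. The proof of Theorem~\ref{thm:lower} uses only signals with spectrum in $[0,\B)$ or in $[\B,2\B)$. These are limits of signals having exactly $\Ns$ closely spaced subbands, of any prescribed widths summing to $\B$, with spectrum nonzero almost everywhere on them. Theorem~\ref{thm:lower} therefore holds for stable schemes on that smaller class too. In particular, a stable two-round scheme can approach $\B$ only if nearly all of its rate is spent in the first round.
\end{remark}

\section{The Proposed FSC}

\subsection{The Spectral Analysis of FSC}
Fix an integer $L$, and put $f_s=\fn/L$ and $\mathcal{H}=L^2[0,f_s)$. Identify $x$ isometrically with the element $\bX\in\mathcal{H}^L$ whose rows are $X(f+kf_s)$, $k=0,\dots,L-1$. An interval of length $B$ overlaps fewer than $B/f_s+2$ cells $[kf_s,(k+1)f_s)$ in positive measure. Hence, for $x\in\mathcal{X}$, the number of nonzero rows is at most
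\begin{equation}\label{eq:s}
s=\lfloor\B/f_s\rfloor+2\Ns .
\end{equation}
We take $L$ large enough that $s\le L$. The nonzero rows lie in a member of the family $\mathcal{S}$ of nonempty index sets that have at most $s$ elements and consist of at most $\Ns$ blocks of consecutive indices. Listing the endpoints of the blocks gives $|\mathcal{S}|\le L^{2\Ns}$.

Mixing with $\sum_ka_ke^{-\mathrm{j}2\pi kf_st}$, filtering to $[0,f_s)$ and sampling at rate $f_s$ applies the row $(a_0,\dots,a_{L-1})$ to $\bX$. Some rows need no mixer or filter. For a delay $d$, put $z=e^{\mathrm{j}2\pi f_sd}$. Then
\[
x\Big(\frac n{f_s}+d\Big)=\int_0^{f_s}\!e^{\mathrm{j}2\pi f(n/f_s+d)}\sum_{k}z^kX(f+kf_s)\,\mathrm{d}f .
\]
Up to a unitary map and the factor $\sqrt{f_s}$, the coset with delay $d$ thus applies the row $(1,z,\dots,z^{L-1})$. It is both a modulation channel and a point-sampling channel of rate $f_s$.

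The FSC consists of a matrix $\bA\in\mathbb{C}^{m\times L}$ and a codebook of matrices $\bM_j\in\mathbb{C}^{r_j\times L}$, $j\in[J]$. Its two rounds return
\begin{equation}\label{eq:model}
\bY=\bA\bX+\bE_0,\qquad \bZ=\bM_j\bX+\bE_1,
\end{equation}
where $\bE=(\bE_0,\bE_1)$ is noise and $j$ is computed from $\bY$. Thus $R_j=(m+r_j)f_s$. The recovery results below also hold for finitely many snapshots, with $\mathcal{H}$ finite-dimensional and integrals replaced by sums.

\subsection{The Signal Reconstruction of FSC}
Assume that $\bA_S$ has full column rank for all $S\in\mathcal{S}$. Let $\bQ_S\in\mathbb{C}^{L\times m}$ equal $\bA_S^\dagger$ on the rows in $S$ and zero elsewhere. The first round gives one candidate $\bQ_S\bY$ per support. The differences of candidates are the vectors $\bD\bY$ with $\bD$ in
\[
\mathcal{D}=\{\bQ_S-\bQ_{S'}:S,S'\in\mathcal{S}\}.
\]
Alg.~\ref{alg} requests the bank that best preserves these differences. Ties are broken by a fixed order, and an empty minimum is $+\infty$.

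\begin{algorithm}[t]
\caption{Selection and Reconstruction in the FSC}\label{alg}
\small
\KwIn{$\bA$, $\bM_1,\dots,\bM_J$, and first-round data $\bY$.}
{\bf Select} $j\in[J]$ maximizing $\min\{\|\bM_j\bD\bY\|/\|\bD\bY\|:\bD\in\mathcal{D},\ \bD\bY\ne0\}$\;
{\bf Acquire} $\bZ$ with the bank $\bM_j$\;
{\bf Estimate} $\hat S\in\arg\min_{S\in\mathcal{S}}\|\bZ-\bM_j\bQ_S\bY\|$\;
\KwOut{$\hat\bX=\bQ_{\hat S}\bY$.}
\end{algorithm}

\subsection{Reconstruction Error Analysis}
\begin{definition}
Let $\kappa>0$. A tuple $(\bD_1,\dots,\bD_J)$ of $L\times m$ matrices is \emph{$\kappa$-bad} if some $\bY\in\mathcal{H}^m$ satisfies
\begin{equation}\label{eq:bad}
\|\bM_j\bD_j\bY\|<\kappa\|\bD_j\bY\|\quad\text{for all }j\in[J].
\end{equation}
The codebook is \emph{$\kappa$-selective} if no tuple in $\mathcal{D}^J$ is $\kappa$-bad.
\end{definition}
Each bank may fail on many inputs. Selectivity asks only that they never all fail on the same input.

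\begin{lemma}\label{lem:error}
Suppose that the codebook is $\kappa$-selective, and that $\sigma_{\min}(\bA_S)\ge a>0$ and $\|(\bM_j)_S\|_{2\to2}\le a'$ for all $S\in\mathcal{S}$ and $j\in[J]$. If $\bX$ is supported in a member of $\mathcal{S}$, then for all noise in~\eqref{eq:model},
\begin{equation}\label{eq:error}
\|\hat\bX-\bX\|\le\frac1a\Big(1+\frac{2a'}\kappa\Big)\|\bE_0\|+\frac2\kappa\|\bE_1\| .
\end{equation}
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:error}.

\subsection{The Sampling Rate of FSC}
The next lemma shows that selectivity needs $m$ cosets in the whole codebook, rather than $m$ in each bank.

\begin{lemma}\label{lem:coset}
Let $\bD_1,\dots,\bD_J\in\mathbb{C}^{L\times m}$, and let $\bM_j$ consist of $r_j\ge1$ coset rows, where $\sum_jr_j\ge m$. For almost every choice of the delays, there is $\kappa>0$ such that $(\bD_1,\dots,\bD_J)$ is not $\kappa$-bad.
\end{lemma}
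\emph{Proof}: See Appendix~\ref{app:coset}.

\begin{theorem}\label{thm:main}
Let $2\B\le\fn$ and $J\ge1$.

(i) Let the first round use the $s$ cosets with delays $\ell/\fn$, $0\le\ell<s$. Let bank $j$ use $r_j\ge1$ cosets, where $\sum_jr_j\ge s$. For almost every choice of the delays in the banks, the FSC is stable on all of $\mathcal{X}$. With $r_j=\lceil s/J\rceil$,
\begin{equation}\label{eq:rate}
f_{\mathrm{overall}}\le\Big(1+\frac1J\Big)\B+(4\Ns+1)f_s .
\end{equation}

(ii) Over schemes with at most $J$ configurations,
\begin{equation}\label{eq:inf}
\inf f_{\mathrm{overall}}=\Big(1+\frac1J\Big)\B .
\end{equation}
This holds for perfect schemes with modulation channels, for stable schemes with modulation channels, and for stable schemes with point-sampling channels. In each case, rate budgets $R_1,\dots,R_J$ can be met if $\sum_j(R_j-\B)^+>\B$ and cannot be met if $\sum_j(R_j-\B)^+<\B$.
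\end{theorem}

\begin{proof}
Here $m=s$ and $\bA_{\ell,k}=(e^{\mathrm{j}2\pi k/L})^\ell$. Each $\bA_S$ is a Vandermonde matrix with $s$ rows and at most $s$ distinct nodes, so it has full column rank. The set $\mathcal{D}^J$ is finite and does not depend on the banks. Apply Lemma~\ref{lem:coset} to each tuple, discard the finitely many null sets, and take the smallest $\kappa$. The codebook is then $\kappa$-selective, and Lemma~\ref{lem:error} gives stability. Inequality~\eqref{eq:rate} follows from~\eqref{eq:s} and $s+\lceil s/J\rceil\le(1+1/J)s+1$.

Letting $L\to\infty$ in~\eqref{eq:rate} and using Theorem~\ref{thm:lower} proves~\eqref{eq:inf}. If $\sum_j(R_j-\B)^+>\B$, use only the indices with $R_j>\B$ and put $r_j=\lfloor R_j/f_s\rfloor-s$. Since $sf_s\to\B$ and $r_jf_s\to R_j-\B$, part (i) applies for large $L$. The last assertion is~\eqref{eq:kraft}.
\end{proof}

The delays are chosen once, and the resulting sampler has no exceptional signals.

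\begin{remark}[Row-sparse matrices]\label{rem:finite}
The proof of (i) also applies when $\mathcal{S}$ contains all nonempty sets of size at most $s$. Hence $s+\lceil s/J\rceil$ channels, with $J$ configurations, stably recover every $s$-row-sparse matrix. For $L\ge2s$ this number is exactly optimal. Indeed, the injectivity argument of Appendix~\ref{app:lower}, applied to two disjoint supports of size $s$, shows that the channel counts satisfy $\sum_j(p_j-s)^+\ge s$.
\end{remark}

If the feedback may be a real number and stability is not required, the rate $\B$ itself is reached, without any bound on the number of subbands.

\begin{proposition}\label{prop:one}
Let $\Lambda=\{(n+2^{-|n|})/\B:n\in\mathbb{Z}\}$, which has density $\B$. Among all signals whose spectrum is a bounded measurable set of measure less than $\B$, each signal is determined by its samples on $\Lambda$ and one further sample, taken at a time that depends on those samples.
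\end{proposition}
\emph{Proof}: See Appendix~\ref{app:one}.

\section{The FSC With Gaussian Modulation}
Theorem~\ref{thm:main} does not quantify its stability constant, which could grow with $L$. We now show that Gaussian mixing coefficients give a constant independent of $L$, $\Ns$ and $\fn/\B$.

\subsection{Definitions and Lemmas}
A matrix is \emph{standard Gaussian} if its entries are independent real $N(0,1)$ variables. Fix shares $\theta_1,\dots,\theta_J>0$ with sum $1$, and let $\theta=\min_j\theta_j$. The vectors $\bD_j\bY$ in~\eqref{eq:bad} can have very different sizes. We balance them by a scaling of the type used by Barthe~\cite{barthe} and Forster~\cite{forster}.

\begin{lemma}\label{lem:scale}
Let $\bD_1,\dots,\bD_J\in\mathbb{R}^{L\times m}$ have rank $m$. There are $\lambda_j>0$ and an invertible real matrix $\bK$ such that $\bC_j=\sqrt{\lambda_j}\bD_j\bK$ satisfy
\begin{equation}\label{eq:balanced}
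\sum_j\bC_j^\top\bC_j=\mathbf{I}_m,\qquad\|\bC_j\|_F^2=\theta_jm .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Assume~\eqref{eq:balanced}, and let $\bG_j\in\mathbb{R}^{r_j\times L}$ be independent and standard Gaussian. Put $r=\min_jr_j$, $\alpha=\max_j\theta_jm/r_j$ and
\[
F=\min_{y\in\mathbb{R}^m,\,\|y\|=1}\Big(\sum_j\|\bG_j\bC_jy\|^2/r_j\Big)^{1/2}.
\]
For $t>0$, with probability at least $1-e^{-rt^2/2}$,
\begin{equation}\label{eq:F}
F\ge1-\sqrt{\alpha+\sqrt{2m}/r}-3\sqrt{J/r}-t .
\end{equation}
\end{lemma}
The proofs are in Appendices~\ref{app:scale} and~\ref{app:gauss}.

\subsection{Computational Complexity Analysis}
Step~1 of Alg.~\ref{alg} uses $\bY$ only through its $m\times m$ Gram matrix and evaluates at most $JL^{4\Ns}$ ratios. Step~3 compares at most $L^{2\Ns}$ residuals. The cost is polynomial in $L$ for fixed $\Ns$, but exponential in $\Ns$. The pursuit algorithm of~\cite{xw} is much faster. Its guarantee assumes the restricted isometry property of order $3s$, which requires at least $3s$ channels for row sparsity $s$.

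\subsection{Main Result on Noise}
\begin{theorem}\label{thm:noise}
Let $0<\varepsilon\le1$, $\delta=\varepsilon/6$, and
\[
m=\lceil(1+\delta)^2s\rceil,\qquad r_j=\lceil(1+\delta)^2\theta_jm\rceil .
\]
Draw all entries of $\bA,\bM_1,\dots,\bM_J$ independently from $N(0,1/m)$. With probability tending to one as $L\to\infty$, the following hold simultaneously for all $j\in[J]$, all $x\in\mathcal{X}$ and all noise $\bE$:
\begin{gather}
R_j\le(1+\varepsilon)(1+\theta_j)\B,\qquad\|\Phi_jx\|\le3\|x\|,\label{eq:norm}\\
\|\hat x-x\|\le\frac{408}{\varepsilon^2\sqrt\theta}\,\|\bE\| .\label{eq:gain}
\end{gather}
\end{theorem}

For equal shares, the rate is at most $(1+\varepsilon)(1+1/J)\B$ and the constant is $408\sqrt J\varepsilon^{-2}$. The second inequality in~\eqref{eq:norm} shows that this constant is not obtained by amplifying the signal.

\emph{Proof of Theorem~\ref{thm:noise}}: As $L\to\infty$,
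\[
R_j\to\big((1+\delta)^2+(1+\delta)^4\theta_j\big)\B<(1+\varepsilon)(1+\theta_j)\B,
\]
because $(1+\varepsilon/6)^4\le1+\varepsilon$ on $[0,1]$ by convexity. Also $m/L\to(1+\delta)^2\B/\fn\le49/72$. Thus $m\le L$ for large $L$, and $m$ and $r$ grow linearly in $L$. Put $t=\varepsilon/100$ and note that
\begin{equation}\label{eq:gap}
1-(1+\delta)^{-1}-t\ge\varepsilon/7-\varepsilon/100>\varepsilon/8 .
\end{equation}

For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the bounds $\sigma_{\min}\ge\sqrt p-\sqrt q-u$ and $\|\cdot\|_{2\to2}\le\sqrt p+\sqrt q+u$ fails with probability at most $e^{-u^2/2}$~\cite[Theorem~II.13]{ds}. Take $u=t\sqrt m$. Outside an event of probability at most $(J+1)L^{2\Ns}e^{-mt^2/2}\to0$, we have $\sigma_{\min}(\bA_S)\ge\varepsilon/8$ for all $S\in\mathcal{S}$, and the matrix obtained by stacking $\bA_S$ and $(\bM_j)_S$ has norm at most $\sqrt{1+r_j/m}+1+t\le3$. This proves~\eqref{eq:norm}.

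Condition on such an $\bA$, which fixes $\mathcal{D}$. Write $\bM_j=\bG_j/\sqrt m$ and put $\kappa=\varepsilon\sqrt\theta/8$. First consider any fixed real tuple $(\bD_j)$ whose matrices have rank $m$, and scale it by Lemma~\ref{lem:scale}. We have $\alpha\le(1+\delta)^{-2}$, while $\sqrt{2m}/r$ and $J/r$ tend to zero. By~\eqref{eq:F} and~\eqref{eq:gap}, for $L$ beyond a threshold independent of the tuple, $F\ge\varepsilon/8$ with probability at least $1-e^{-rt^2/2}$. On this event,
\begin{equation}\label{eq:quad}
\sum_j\lambda_j\Big(\frac{m}{r_j}\|\bM_j\bD_jy\|^2-\frac{\varepsilon^2}{64}\|\bD_jy\|^2\Big)\ge0
\end{equation}
for all $y\in\mathbb{R}^m$. Separating real and imaginary parts and integrating over $f$ extends~\eqref{eq:quad} to all $\bY\in\mathcal{H}^m$. For each $\bY$ some summand is nonnegative. Since $r_j/m\ge\theta$, the tuple is not $\kappa$-bad.

As $m\le L$, an arbitrary real tuple is the limit of a sequence of full-rank tuples. If it is $\kappa$-bad, so are all but finitely many terms of the sequence, because~\eqref{eq:bad} is strict. By Fatou's lemma, it too is $\kappa$-bad with probability at most $e^{-rt^2/2}$. Hence the codebook is $\kappa$-selective except with probability at most $L^{4\Ns J}e^{-rt^2/2}\to0$.

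Finally, Lemma~\ref{lem:error} with $a=\varepsilon/8$ and $a'=3$ bounds the error by
\[
\Big(\frac8\varepsilon+\frac{384}{\varepsilon^2\sqrt\theta}+\frac{16}{\varepsilon\sqrt\theta}\Big)\|\bE\|,
\]
which gives~\eqref{eq:gain}.\hfill$\square$

\section{Numerical Example}
We evaluate the bounds for the first scenario of~\cite{xw}: $\fn=10$~GHz, three subbands with $\B=150$~MHz, and $f_s=1$~MHz. The figures are computed from the formulas and are not simulations. The classical boundary is $300$~MHz. For three subbands of $50$~MHz and the parameters used in~\cite{xw}, the rate bound of the DAWC is $24+150+118.8=292.8$~MHz.

For the FSC, \eqref{eq:s} gives $s=156$. Table~\ref{tab} lists the rate $(s+\lceil s/J\rceil)f_s$, which is valid for every division of the $150$~MHz among the three subbands. The lower rate comes with more parallel channels than the DAWC uses, since every channel here runs at $1$~MHz.

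\begin{table}[h]
\centering
\caption{Overall sampling rate in MHz}\label{tab}
\begin{tabular}{l|ccccc}
\hline
Feedback bits & 0 & 1 & 2 & 4 & 8\\
\hline
FSC (Theorem~\ref{thm:main}) & 312 & 234 & 195 & 166 & 157\\
Boundary~\eqref{eq:law}, rounded & 300 & 225 & 187.5 & 159.4 & 150.6\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}
We have shown that the minimal blind sampling rate with $J$ configurations is $(1+1/J)\B$ whenever $2\B\le\fn$. Two rounds of multi-coset sampling approach it with stable recovery of every signal, and more rounds do not lower it. We have not determined whether the infimum is attained for finite $J$, or whether the factor $\varepsilon^{-2}$ in the noise bound is optimal. It would also be useful to find a selection rule whose cost is polynomial in the number of subbands.

\appendices

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
\begin{proof}
We use the F{\o}lner counting argument familiar from the theory of von Neumann dimension. Assume $0\in\Theta$ and suppose that $\sum_i\mu(E_i)>\sum_c\mu(F_c)$. The group generated by $\Theta$ is isomorphic to some $\mathbb{Z}^d$. A large box $\Gamma$ in it has $|\Gamma-\Theta|/|\Gamma|$ arbitrarily close to $1$, so we may assume
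\begin{equation}\label{eq:folner}
|\Gamma|\sum_i\mu(E_i)>|\Gamma-\Theta|\sum_c\mu(F_c).
\end{equation}
For $f\in\mathbb{R}$, put
\begin{align*}
P(f)&=\{(i,\gamma):\gamma\in\Gamma,\ f+\gamma\in E_i\},\\
P'(f)&=\{(c,\gamma'):\gamma'\in\Gamma-\Theta,\ f+\gamma'\in F_c\}.
\end{align*}
The two sides of~\eqref{eq:folner} are the integrals of $|P(f)|$ and $|P'(f)|$. Hence there is a set $\Omega$ of positive measure on which $P$ and $P'$ are constant and $|P|>|P'|$. Shrink $\Omega$ so that its translates by the elements of $\Gamma-\Theta+\Theta$ are disjoint.

For $f\in\Omega$, consider the system
\begin{equation}\label{eq:system}
\sum_i\sum_{\tau\in\Theta}a_{c,i,\tau}(f+\gamma')\,v_{i,\gamma'+\tau}=0,\quad(c,\gamma')\in P',
\end{equation}
where $v_{i,\gamma}=0$ for $(i,\gamma)\notin P$. It has more unknowns than equations. If $\bK(f)$ is its matrix, the projector onto its kernel is $\lim_n(\mathbf{I}+n\bK^H\bK)^{-1}$, which is measurable in $f$. Normalizing the first nonzero column gives a measurable unit solution $v(f)$.

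Set $U_i(f+\gamma)=v_{i,\gamma}(f)$ for $f\in\Omega$ and $(i,\gamma)\in P$, and $U_i=0$ elsewhere. Then $U$ is a nonzero element of the domain. The function $\Psi U$ vanishes outside $\Omega+\Gamma-\Theta$, and it vanishes on that set by~\eqref{eq:system} and disjointness. Thus $\Psi$ is not injective.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $V_0$ and $V_1$ be the spaces of signals with spectrum in $[0,\B)$ and in $[\B,2\B)$. They are orthogonal and contained in $\mathcal{X}$. For $\mathcal{J}\subseteq[J]$, define on $V_0\times V_1^{\mathcal{J}}$ the operator
\begin{equation}\label{eq:star}
\Psi\big(x_0,(x_j)_{j\in\mathcal{J}}\big)=\big(\Phi_j(x_0-x_j)\big)_{j\in\mathcal{J}} .
\end{equation}
Say that $x$ \emph{follows} $j$ if its exact data lead to configuration $j$. If $x$ follows $j$ and $\Phi_jx'=\Phi_jx$, induction on the rounds shows that $x'$ follows $j$ and gives the same output. For a perfect scheme and $x,x'\in\mathcal{X}$, this forces $x=x'$.

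\emph{Modulation channels.} Let $\mathcal{J}$ be the set of configurations followed by signals in $V_1$. By the preceding observation, $\Phi_j$ is injective on $V_1$ for each $j\in\mathcal{J}$. Take an element of the kernel of~\eqref{eq:star}.

We claim that the choices made for $x_0$ always form an initial segment of a configuration in $\mathcal{J}$. This is true before the first round. Suppose that the choices so far are an initial segment of $j\in\mathcal{J}$. Since $\Phi_jx_j=\Phi_jx_0$, the signal $x_j$ produces the same choices and data up to this point, and therefore the same next decision. As $x_j\in V_1$, the extended sequence is an initial segment of a member of $\mathcal{J}$, namely the configuration that $x_j$ follows. This proves the claim, including for the decision to stop.

Thus $x_0$ follows some $j^*\in\mathcal{J}$, so $x_0=x_{j^*}\in V_0\cap V_1=\{0\}$. Then $\Phi_jx_j=0$, and hence $x_j=0$, for every $j\in\mathcal{J}$. So $\Psi$ is injective. Lemma~\ref{lem:dim} gives $\sum_{j\in\mathcal{J}}R_j\ge(|\mathcal{J}|+1)\B$, which implies~\eqref{eq:kraft}.

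\emph{Point-sampling channels.} Take $\mathcal{J}=[J]$. Fix data leading to configuration $i$, apply~\eqref{eq:stable} to $x=nh$ with $h\in V_1$, and let $n\to\infty$. This gives $\|h\|\le C\|\Phi_ih\|$. Now let $u=(x_0,(x_i))$, and suppose that $x_0$ follows $j$. The data $\Phi_jx_0$ yield the output $x_0$, so~\eqref{eq:stable} with $x=x_j$ gives
\[
\|x_0\|\le\|x_0-x_j\|\le C\|\Psi u\| .
\]
For every $i$ we also have $\|x_i\|\le C(\|\Psi u\|+\|\Phi_ix_0\|)$. Since the $\Phi_i$ are bounded, $\|\Psi u\|\ge c\|u\|$ for some $c>0$.

Suppose that $\sum_jR_j<(J+1)\beta$ for some $\beta<\B$. Each of $V_0,V_1$ contains a Schwartz function whose translates by $\mathbb{Z}/\beta$ are orthonormal. To obtain its spectrum, take a smooth $\psi$ that is positive inside the band and zero elsewhere, and divide it by $(\beta^{-1}\sum_k\psi(f+k\beta)^2)^{1/2}$. Restrict each component of $u$ to the span of the translates by points of $[0,T]$. This leaves a space of dimension at least $(J+1)\beta T$.

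For fixed $\rho\ge1$ and large $T$, fewer than $(J+1)\beta T$ entries of $\Psi u$ are samples at times in $[-\rho,T+\rho]$. Some unit vector $u$ makes all of them zero. Its coefficients are bounded by $1$, so any other entry, at time $\lambda$, is $O(\operatorname{dist}(\lambda,[0,T])^{-2})$. Each sampling set has boundedly many points per unit interval. Hence $\|\Psi u\|^2=O(\rho^{-3})$, uniformly in $T$, which is impossible for large $\rho$. Thus $\sum_jR_j\ge(J+1)\B$, and~\eqref{eq:kraft} follows.

\emph{Two rounds.} Let $\Phi'$ be the first round, and let $\Phi''$, of rate $R''$, be the second round chosen on zero data. If $(x_0,x_1)\in V_0\times V_1$ is in the kernel of
\[
(x_0,x_1)\mapsto\big(\Phi'x_0,\ \Phi'x_1,\ \Phi''(x_0-x_1)\big),
\]
then $x_0$ and $x_1$ give the same data in both rounds, so $x_0=x_1=0$. Lemma~\ref{lem:dim} yields $2R_0+R''\ge2\B$, that is, $R_0+R''\ge2\B-R_0$.
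\end{proof}

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
If the minimum in Step~1 were below $\kappa$ for every $j$, the minimizers would form a $\kappa$-bad tuple. So the selected $j$ satisfies $\|\bM_j\bD\bY\|\ge\kappa\|\bD\bY\|$ for all $\bD\in\mathcal{D}$.

Let $S\in\mathcal{S}$ contain the support of $\bX$. Then $\bQ_S\bY-\bX=\bQ_S\bE_0$ is supported in $S$ and has norm at most $\|\bE_0\|/a$. Therefore
\[
\|\bZ-\bM_j\bQ_S\bY\|\le\eta\triangleq\|\bE_1\|+(a'/a)\|\bE_0\| .
\]
The residual of $\hat S$ is no larger, so
\[
\kappa\|(\bQ_{\hat S}-\bQ_S)\bY\|\le\|\bM_j(\bQ_{\hat S}-\bQ_S)\bY\|\le2\eta .
\]
The triangle inequality gives~\eqref{eq:error}.
\end{proof}

\section{Proof of Lemma~\ref{lem:coset}}\label{app:coset}
\begin{proof}
A tuple containing a zero matrix is never bad, so assume that all $\bD_j\ne0$. Let $\mathcal{Z}\subseteq(\mathbb{P}^{L-1})^J$ be the Zariski closure of the image of
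\[
[y]\mapsto([\bD_1y],\dots,[\bD_Jy]),
\]
defined on the nonempty open subset of the complex projective space $\mathbb{P}^{m-1}$ where all $\bD_jy\ne0$. Then $\mathcal{Z}$ is compact and has complex dimension at most $m-1$.

Put $n=\sum_jr_j\ge m$. Consider the algebraic set $\mathcal{I}$ of all $([p_1],\dots,[p_J],z)\in\mathcal{Z}\times\mathbb{C}^n$ such that
\[
\sum_{k=0}^{L-1}p_{j,k}\,z_{j,i}^k=0,\quad j\in[J],\ i\in[r_j].
\]
Each $p_j$ defines a nonzero polynomial, so the fibers of $\mathcal{I}\to\mathcal{Z}$ are finite. Hence $\dim\mathcal{I}\le m-1<n$. The projection of $\mathcal{I}$ to $\mathbb{C}^n$ therefore lies in the zero set of a nonzero polynomial, which meets the torus $\{|z_{j,i}|=1\}$ in a null set.

Choose delays whose nodes $z_{j,i}$ avoid this null set. Then $\max_j\|\bM_jp_j\|/\|p_j\|$ is continuous and positive on $\mathcal{Z}$, so it has a minimum $\kappa_0>0$. Thus
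\begin{equation}\label{eq:single}
\max_j\frac{\|\bM_j\bD_jy\|}{\|\bD_jy\|}\ge\kappa_0
\end{equation}
for every $y\in\mathbb{C}^m$ with all $\bD_jy\ne0$.

It remains to pass from a single frequency to $\mathcal{H}^m$, where one index $j$ must serve all frequencies. Put $\kappa=\kappa_0/(4J\sqrt m)$ and suppose that $\bY$ satisfies~\eqref{eq:bad}. In particular, all $\bD_j\bY\ne0$. Let $\xi$ be a centered circular complex Gaussian vector with covariance $\int\bY(f)\bY(f)^H\mathrm{d}f$. Then $\E\|\bK\xi\|^2=\|\bK\bY\|^2$ for every matrix $\bK$. By Markov's inequality,
\[
\Pr\big\{\|\bM_j\bD_j\xi\|^2\ge4J\kappa^2\|\bD_j\bY\|^2\big\}\le\frac1{4J}.
\]
The covariance of $\bD_j\xi$ has rank at most $m$, so its top eigenvalue is at least $\|\bD_j\bY\|^2/m$. The squared modulus of the corresponding component is exponentially distributed, and so
\[
\Pr\Big\{\|\bD_j\xi\|^2\le\frac{\|\bD_j\bY\|^2}{4Jm}\Big\}\le\frac1{4J}.
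\]
With probability at least $1/2$, none of these $2J$ events occurs. Any such $\xi$ satisfies $\|\bM_j\bD_j\xi\|^2<16J^2m\kappa^2\|\bD_j\xi\|^2=\kappa_0^2\|\bD_j\xi\|^2$ for all $j$, contradicting~\eqref{eq:single}.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\begin{proof}
Olevskii and Ulanovskii~\cite[Theorem~3.1]{ou} proved, up to scaling, that a signal whose spectrum is bounded and has measure less than $\B$ is zero if it vanishes on $\Lambda$. Fix the samples on $\Lambda$, and consider the consistent signals whose spectrum is bounded and has measure at most $\B-1/n$. If two distinct ones have spectra $\Omega$ and $\Omega'$, then $\mu(\Omega\cup\Omega')\ge\B$, so
\[
\|1_\Omega-1_{\Omega'}\|_{L^1}=2\mu(\Omega\cup\Omega')-\mu(\Omega)-\mu(\Omega')\ge2/n .
\]
Since $L^1(\mathbb{R})$ is separable, there are at most countably many such signals. Taking the union over $n$ shows that all consistent signals in the class form a countable set. Their pairwise differences are nonzero entire functions, which have only countably many zeros in total. A sample at any other real time distinguishes all of them.
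\end{proof}

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
\begin{proof}
For $u\in\mathbb{R}^J$, let $\mathbf{H}(u)=\sum_je^{u_j}\bD_j^\top\bD_j$ and
\[
g(u)=\log\det\mathbf{H}(u)-m\sum_j\theta_ju_j .
\]
Adding a constant to all $u_j$ does not change $g$. On the hyperplane $\sum_j\theta_ju_j=0$ we have $g(u)\ge m\max_ju_j+\min_j\log\det(\bD_j^\top\bD_j)$, which tends to infinity with $\|u\|$. Hence $g$ has a global minimizer. Its gradient vanishes there, so $e^{u_j}\tr(\mathbf{H}^{-1}\bD_j^\top\bD_j)=\theta_jm$. Take $\lambda_j=e^{u_j}$ and $\bK=\mathbf{H}^{-1/2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
\begin{proof}
We use Gordon's comparison theorem~\cite{gordon}. If two finite centered Gaussian arrays satisfy $\E P_{y,u}P_{y',u'}\ge\E W_{y,u}W_{y',u'}$, with equality whenever $y=y'$, then
\begin{equation}\label{eq:gordon}
\E\min_y\max_uP_{y,u}\ge\E\min_y\max_uW_{y,u}.
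\end{equation}
It extends by finite nets to the continuous processes below.

Let $y$ and $u=(u_1,\dots,u_J)$ range over the unit spheres of $\mathbb{R}^m$ and $\bigoplus_j\mathbb{R}^{r_j}$. Put $v_j=\bC_jy$, so that $\sum_j\|v_j\|^2=1$. With independent standard Gaussian $\gamma_j\in\mathbb{R}$, $g_j\in\mathbb{R}^{r_j}$ and $h_j\in\mathbb{R}^L$, define
\begin{align*}
P_{y,u}&=\sum_jr_j^{-1/2}\big(u_j^\top\bG_jv_j+\gamma_j\|u_j\|\|v_j\|\big),\\
W_{y,u}&=\sum_jr_j^{-1/2}\big(\|v_j\|\,g_j^\top u_j+\|u_j\|\,h_j^\top v_j\big).
\end{align*}
The covariance of $P$ minus that of $W$ equals
\[
\sum_j\frac{(\|u_j\|\|u_j'\|-u_j^\top u_j')(\|v_j\|\|v_j'\|-v_j^\top v_j')}{r_j}.
\]
This is nonnegative and vanishes for $y=y'$, so~\eqref{eq:gordon} applies. Without the terms in $\gamma_j$, the min-max of $P$ is $F$. Since $\sum_j\|u_j\|\|v_j\|\le1$ and $\E\max_j|\gamma_j|\le\sqrt J$,
\begin{equation}\label{eq:g1}
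\E F\ge\E\min_y\max_uW_{y,u}-\sqrt{J/r}.
\end{equation}

Let $\bV$ be the $m\times J$ matrix with columns $r_j^{-1/2}\bC_j^\top h_j$. Choosing $u_j=\|v_j\|g_j/\|g_j\|$ shows that, for every $y$,
\begin{equation}\label{eq:g2}
\max_uW_{y,u}\ge\min_j\frac{\|g_j\|}{\sqrt{r_j}}-\|\bV\|_{2\to2}.
\end{equation}
Since $|1-w|\le|1-w^2|$ for $w\ge0$, we have $\E(1-\|g_j\|/\sqrt{r_j})^2\le2/r_j$. Hence
\begin{equation}\label{eq:g3}
\E\min_j\|g_j\|/\sqrt{r_j}\ge1-\sqrt{2J/r}.
\end{equation}

Put $\mathbf{T}_j=\bC_j^\top\bC_j$. The mean of $\bV^\top\bV$ is diagonal, with entries $\theta_jm/r_j\le\alpha$. Its $(i,j)$ entry has variance $\tr(\mathbf{T}_i\mathbf{T}_j)/(r_ir_j)$ for $i\ne j$, and twice this expression for $i=j$. As $\sum_j\mathbf{T}_j=\mathbf{I}_m$, the variances sum to at most $2m/r^2$. Bounding the centered part by its Frobenius norm gives
\begin{equation}\label{eq:g4}
\E\|\bV\|_{2\to2}^2\le\alpha+\sqrt{2m}/r .
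\end{equation}
Combining~\eqref{eq:g1}--\eqref{eq:g4}, we obtain
\[
\E F\ge1-\sqrt{\alpha+\sqrt{2m}/r}-3\sqrt{J/r}.
\]

Finally, $\|\bC_jy\|\le1$ for unit $y$, so $F$ is an $r^{-1/2}$-Lipschitz function of the entries of the $\bG_j$. Gaussian concentration~\cite{ds} gives $\Pr\{F<\E F-t\}\le e^{-rt^2/2}$, which proves~\eqref{eq:F}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117, 1967.
\bibitem{vb} R. Venkataramani and Y. Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 6, 2000.
\bibitem{me09} M. Mishali and Y. C. Eldar, ``Blind multiband signal reconstruction: Compressed sensing for analog signals,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 3, 2009.
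\bibitem{ludo} Y. M. Lu and M. N. Do, ``A theory for sampling signals from a union of subspaces,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 6, 2008.
\bibitem{lf} T. J. Lim and M. Franceschetti, ``Deterministic coding theorems for blind sensing: Optimal measurement rate and fractal dimension,'' arXiv:1708.05769, 2017.
\bibitem{me10} M. Mishali and Y. C. Eldar, ``From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 4, no. 2, 2010.
\bibitem{xw} D. Xiao and J. Wang, ``Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary,'' arXiv:2604.24434, 2026.
\bibitem{fb} P. Feng and Y. Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. IEEE ICASSP}, 1996.
\bibitem{bresler} Y. Bresler, ``Spectrum-blind sampling and compressive sensing for continuous-index signals,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2008.
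\bibitem{wv} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
\bibitem{ggu} F. Gesmundo, A. Grosdos, and A. Uschmajew, ``Identifiability through special linear measurements,'' arXiv:2505.24328, 2025.
\bibitem{ou} A. Olevskii and A. Ulanovskii, ``Universal sampling and interpolation of band-limited signals,'' \emph{Geom. Funct. Anal.}, vol. 18, 2008.
\bibitem{bflt} S. Bertolini, E. Florit-Simon, L. Liehr, and M. A. Taylor, ``Universal completeness of exponentials,'' arXiv:2609.20805, 2026.
\bibitem{ipw} P. Indyk, E. Price, and D. P. Woodruff, ``On the power of adaptivity in sparse recovery,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{ccsw} D. Cai, X. Chen, X. Shao, and Y. Wang, ``Learning Fourier-sparse signals and multiband signals,'' arXiv:2609.02977, 2026.
\bibitem{orlitsky} A. Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.
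\bibitem{guruswami} V. Guruswami, ``List decoding with side information,'' in \emph{Proc. IEEE Conf. Comput. Complexity}, 2003.
\bibitem{ggz} M. Gupta, V. Guruswami, and R. Y. Zhang, ``Binary error-correcting codes with minimal noiseless feedback,'' arXiv:2212.05673, 2022.
\bibitem{st} C. Shangguan and I. Tamo, ``Combinatorial list-decoding of Reed-Solomon codes beyond the Johnson radius,'' arXiv:1911.01502, 2019.
\bibitem{barthe} F. Barthe, ``On a reverse form of the Brascamp-Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 4, 2002.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.
\bibitem{gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
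\end{thebibliography}

\end{document}
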